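# Augmented Lagrangian method for nonlinear circular conic programs: second-order sufficiency alone gives a linear rate for almost every aperture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classical augmented Lagrangian method (ALM) for programs with equality constraints and finitely many circular cone constraints. The objective and constraint functions are arbitrary fixed $C^2$ functions. We prove that, for Lebesgue almost every vector of half-aperture angles, ALM converges locally at a linear rate near every KKT point that satisfies the ordinary second-order sufficient condition. The multipliers converge Q-linearly and the primal iterates R-linearly, with ratio $O(1/\tau)$ for all large penalty parameters $\tau$. No constraint qualification, uniqueness of multipliers, strict complementarity or calmness is assumed. For one cone the exceptional set of angles is countable, and every countable set occurs. For arbitrary angles, the same primal rate holds under second-order sufficiency for a variant that identifies the cones active at their vertex and slightly narrows them.

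**Keywords:** circular cone; augmented Lagrangian method; linear convergence; nonunique multipliers; half-aperture angle

**2020 Mathematics Subject Classification:** 90C30; 90C31; 65K10

## 1. Introduction

This paper concerns the family of programs

$$
(\mathrm P_\theta)\qquad \min f(x)\quad\text{s.t.}\quad h(x)=0,\qquad G^j(x)\in\mathcal L_{\theta_j},\quad j=1,\dots,J.
$$

Here $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $G^j:\mathbb R^n\to\mathbb R^{s_j}$, $s_j\ge2$, are of class $C^2$, and

$$
\mathcal L_{\theta_j}:=\{(p_1,p_2)\in\mathbb R\times\mathbb R^{s_j-1}:\|p_2\|\le p_1\tan\theta_j\}.
$$

The functions are fixed, while the aperture vector $\theta$ ranges over $\Theta:=(0,\pi/2)^J$. Taking every $\theta_j=\pi/4$ gives a nonlinear second-order cone program.

The augmented Lagrangian method goes back to Hestenes [1] and Powell [2]. Lu, Ma, Xue and Chen [3, Theorem 4.4] analysed it for $(\mathrm P_\theta)$ along the lines of [4,5]. They assume constraint nondegeneracy and the strong second-order sufficient condition. For each large $\tau$, they obtain a neighbourhood of the multiplier, depending on $\tau$, on which one step leaves primal and dual errors of at most $O(1/\tau)$ times the previous dual error.

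Weaker assumptions are known to suffice. For ordinary nonlinear programs, Fernández and Solodov [6] need only the second-order sufficient condition (SOSC). For nonpolyhedral cones, the linear rate results we know also require a condition on the multipliers:

- Kanzow and Steck [7] use the strict Robinson constraint qualification.
- Hang, Mordukhovich and Sarabi [8] use uniqueness of the multiplier and calmness of the multiplier mapping.
- Wang and Ding [9] and Hang and Sarabi [10] allow nonunique multipliers but keep a calmness assumption.
- Rockafellar [11] uses strong variational sufficiency together with a dual growth condition.

The closest result to ours is that of [10], under SOSC and calmness. Calmness is automatic for polyhedral constraints, but it can fail for a single second-order cone [8].

We show that, for any given $f,h,G^j$, the calmness assumption is superfluous for almost every aperture. Our contributions are the following.

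(a) There is a null and meagre set $\mathcal E\subset\Theta$ such that, for $\theta\notin\mathcal E$, ALM converges locally with ratio $O(1/\tau)$ at *every* KKT point of $(\mathrm P_\theta)$ satisfying SOSC (Theorem 4.4). The neighbourhoods do not depend on $\tau$. The ball of initial multipliers may have any radius smaller than the distance to the nearest multiplier violating SOSC.

(b) For $J=1$ the set $\mathcal E$ is countable. This is sharp: any countable set can be $\mathcal E$, with the rate estimate failing at each of its points. For $J=2$ the estimate can fail on the whole diagonal $\theta_1=\theta_2$, so the angles must vary independently (Examples 4.5 and 4.6).

(c) For every $\theta$, near a KKT point satisfying SOSC, one ALM step identifies the constraints active at a vertex. Slightly narrowing these cones preserves the primal solution and restores the rate (Corollary 4.7). The limiting multiplier is then a multiplier of the narrowed program.

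Classical genericity theorems [12,13] perturb the objective and shift the constraints, which destroys degeneracy. A change of aperture need not do so. Robinson's constraint qualification and strict complementarity may both fail for all $\theta$ (Remark 3.1). Our argument rests instead on two facts: the vertex of a circular cone does not move with its angle, and the dual cones are strictly nested.

The main new ingredient is Theorem 3.4. The passage from a multiplier error bound to a local rate follows ideas of [6,8,10]. We prove it in full to obtain the neighbourhoods described in (a).

Section 2 collects basic facts. Section 3 studies the multiplier set and proves two growth inequalities. Section 4 contains the convergence analysis, and Section 5 concludes.

### 1.1. Notations

Put $m:=l+\sum_js_j$, $\lambda:=(\mu,\Gamma^1,\dots,\Gamma^J)\in\mathbb R^m$ and

$$
\Phi:=(-h,G^1,\dots,G^J),\qquad K:=\{0_l\}\times\prod_j\mathcal L_{\theta_j},\qquad K^*=\mathbb R^l\times\prod_j\mathcal L^*_{\theta_j},
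$$

where a star denotes the dual cone. A superscript $j$ on a vector of $\mathbb R^m$ denotes its $j$th cone block. We write $\mathcal J$ for Jacobians, $\Pi$ for metric projections, $\mathcal T$ for tangent cones and $\mathbb B_r(z)$ for closed balls. Finite sets count as countable.

The Lagrangian is $\mathfrak L(x,\lambda):=f(x)-\lambda^T\Phi(x)$. A pair $(x_*,\lambda)$ is a KKT point, and $x_*$ is a stationary point, if

$$
\nabla_x\mathfrak L(x_*,\lambda)=0,\qquad \Phi(x_*)\in K,\qquad\lambda\in K^*,\qquad\lambda^T\Phi(x_*)=0. \tag{1}
$$

For a stationary point $x_*$, let $\Lambda$ be the closed convex set of such $\lambda$, and let $y_*:=\Phi(x_*)$. The sets $\mathcal I$, $\mathcal B$ and $\mathcal Z$ consist of the indices $j$ for which $G^j(x_*)$ is, respectively, an interior point, a nonzero boundary point and the vertex of $\mathcal L_{\theta_j}$. The augmented Lagrangian is the one used in [3]:

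$$
\mathfrak L_\tau(x,\lambda):=f(x)+\frac1{2\tau}\left(\|\Pi_{K^*}(\lambda-\tau\Phi(x))\|^2-\|\lambda\|^2\right),\qquad\tau>0. \tag{2}
$$

## 2. Preliminaries

### 2.1. Geometry of circular cones

The dual of $\mathcal L_\alpha$ is $\mathcal L_\alpha^*=\{(p_1,p_2):\|p_2\|\le p_1\cot\alpha\}$ [14, Theorem 2.1]. Its faces are $\{0\}$, its boundary rays and the cone itself. The formula also shows that

$$
\mathcal L_\beta^*\setminus\{0\}\subset\operatorname{int}\mathcal L_\alpha^*\qquad(0<\alpha<\beta<\pi/2). \tag{3}
$$

Let $\mathcal H_j:=\operatorname{diag}(\tan^2\theta_j,-I_{s_j-1})$.

**Lemma 2.1 (Complementarity and curvature).**

(a) *Let $q\in\mathcal L_{\theta_j}\setminus\{0\}$. Then $\mathcal L^*_{\theta_j}\cap q^\perp$ equals $\{0\}$ if $q$ is an interior point, and $\mathbb R_+\mathcal H_jq$ otherwise.*

(b) *If $p\in\operatorname{bd}\mathcal L_{\theta_j}$ and $q\in\mathcal L_{\theta_j}$, then*

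$$
p^T\mathcal H_jq\ge-\tfrac12(q-p)^T\mathcal H_j(q-p). \tag{4}
$$

**Proof.** Part (a) is contained in [3, Lemma 2.1]. For (b), expand the right side and use $p^T\mathcal H_jp=0\le q^T\mathcal H_jq$. ■

### 2.2. The multiplier update

To a triple $(x,\lambda,\tau)$ we associate

$$
\lambda^+:=\Pi_{K^*}(\lambda-\tau\Phi(x)),\qquad u:=\frac{\lambda^+-\lambda}{\tau},\qquad y:=\Phi(x)+u. \tag{5}
$$

One ALM step minimizes $\mathfrak L_\tau(\cdot,\lambda)$ and replaces $\lambda$ by $\lambda^+$.

**Lemma 2.2 (Identities for one step).** *We have $y\in K$, $(\lambda^+)^Ty=0$ and*

$$
\nabla_x\mathfrak L_\tau(x,\lambda)=\nabla_x\mathfrak L(x,\lambda^+),\qquad \mathfrak L_\tau(x,\lambda)=f(x)+\lambda^Tu+\frac\tau2\|u\|^2. \tag{6}
$$

*If $x$ is feasible, then $\mathfrak L_\tau(x,\lambda)\le f(x)$.*

**Proof.** By the Moreau decomposition, $\lambda-\tau\Phi(x)-\lambda^+=-\tau y$ lies in $-K$ and is orthogonal to $\lambda^+$. The gradient of $\frac12\|\Pi_{K^*}(\cdot)\|^2$ is $\Pi_{K^*}$, which gives the first identity. Substituting $\lambda^+=\lambda+\tau u$ in (2) gives the second.

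The convex function $z\mapsto\lambda^T(z-\Phi(x))+\frac\tau2\|z-\Phi(x)\|^2$ has gradient $\lambda^+$ at $y$, so $y$ minimizes it over $K$. For feasible $x$, comparison with $z=\Phi(x)$ proves the last claim. ■

### 2.3. Second-order conditions

Let $x_*$ be stationary and $\lambda\in\Lambda$. For $j\in\mathcal B$, Lemma 2.1 gives $\Gamma^j=\sigma_j(\lambda)\mathcal H_jG^j(x_*)$, where $\sigma_j(\lambda)\ge0$ is continuous in $\lambda$. Define

$$
Q_\lambda(d):=d^T\nabla^2_{xx}\mathfrak L(x_*,\lambda)d-\sum_{j\in\mathcal B}\sigma_j(\lambda)\,(\mathcal JG^j(x_*)d)^T\mathcal H_j(\mathcal JG^j(x_*)d). \tag{7}
$$

The sum is the sigma term of [3, (28)]. The critical cone is

$$
\mathcal C(x_*):=\{d:\nabla f(x_*)^Td=0,\ \mathcal J\Phi(x_*)d\in\mathcal T_K(y_*)\}.
$$

Our assumption at a KKT point $(x_*,\lambda_*)$ is

**(SOSC)** $Q_{\lambda_*}(d)>0$ for all $d\in\mathcal C(x_*)\setminus\{0\}$.

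For comparison, the assumptions of [3] are the following, where lin denotes the lineality space.

**(A1)** $\mathcal J\Phi(x_*)\mathbb R^n+\operatorname{lin}\mathcal T_K(y_*)=\mathbb R^m$.

**(A2)** $Q_{\lambda_*}(d)>0$ for all $d\in\operatorname{aff}\mathcal C(x_*)\setminus\{0\}$.

The cone $\mathcal C(x_*)$ is closed and does not depend on $\lambda$, so the multipliers satisfying SOSC form a relatively open subset of $\Lambda$. Under SOSC at $(x_*,\lambda_*)$ we therefore have

$$
\bar\delta:=\operatorname{dist}\big(\lambda_*,\{\lambda\in\Lambda:\text{SOSC fails at }(x_*,\lambda)\}\big)\in(0,\infty].
$$

## 3. Properties of the multiplier set and the Lagrangian function

### 3.1. An error bound for the multipliers

Fix a stationary point $x_*$. Put $M:=\mathcal J\Phi(x_*)^T$ and $N:=K^*\cap y_*^\perp$. Then

$$
\Lambda=\{\lambda\in N:M\lambda=\nabla f(x_*)\},\qquad N=\mathbb R^l\times\prod_jN_j. \tag{8}
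$$

Here $N_j$ is $\{0\}$ for $j\in\mathcal I$, the ray $\mathbb R_+\mathcal H_jG^j(x_*)$ for $j\in\mathcal B$, and $\mathcal L^*_{\theta_j}$ for $j\in\mathcal Z$.

**Definition 3.1 (Tangential block).** Block $j$ is *tangential* at $x_*$ if $j\in\mathcal Z$, some multiplier has $\Gamma^j\ne0$, and no multiplier has $\Gamma^j\in\operatorname{int}\mathcal L^*_{\theta_j}$.

Choose $\lambda^\circ\in\operatorname{ri}\Lambda$. Let $F=\mathbb R^l\times\prod_jF_j$ be the face of $N$ whose relative interior contains $\lambda^\circ$. A face of $N$ that meets $\operatorname{ri}\Lambda$ contains $\Lambda$. Hence $F$ is the smallest face containing $\Lambda$, and it does not depend on $\lambda^\circ$. If block $j$ is tangential, then $F_j$ is a boundary ray $\mathbb R_+e^j$, normalized by $e^j_1=1$. Otherwise $F_j$ is $\{0\}$ or $N_j$.

Put $V:=\operatorname{span}F$ and $T:=\mathcal T_N(\lambda^\circ)=\mathbb R^l\times\prod_jT_j$, so that

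$$
T_j=\begin{cases}\operatorname{span}N_j&\text{if }F_j=N_j,\\ N_j&\text{if }F_j=\{0\},\\ \{w:w^T\mathcal H_j^{-1}e^j\ge0\}&\text{if block }j\text{ is tangential.}\end{cases} \tag{9}
$$

Thus $T$ does not depend on $\lambda^\circ$, $T+V=T$, and $N-\lambda^\circ\subset T\subset\operatorname{span}N$. We consider the condition

**(R)** $T\cap\ker M\subset V$.

The next lemma is an auxiliary result in the spirit of Li's theorem on Abadie's condition [15]. Its proof uses a projection onto a face, as in [16], and Robinson's Slater point argument [17].

**Lemma 3.2 (Multiplier error bound).** *If (R) holds, then for every bounded set $B\subset\mathbb R^m$ there is $\kappa>0$ such that*

$$
\operatorname{dist}(\lambda,\Lambda)\le\kappa\|\nabla_x\mathfrak L(x_*,\lambda)\|\qquad\text{for all }\lambda\in N\cap B. \tag{10}
$$

*Conversely, if (10) holds for a neighbourhood $B$ of one multiplier, then (R) holds.*

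**Proof.** Assume (R). We first show that, for some $\kappa_1$,

$$
\operatorname{dist}(\Delta,V)\le\kappa_1\|M\Delta\|\qquad\text{for all }\Delta\in T.
$$

Otherwise there are $a_k+b_k\in T$ with $a_k\in V^\perp$, $\|a_k\|=1$, $b_k\in V$ and $M(a_k+b_k)\to0$. Since $a_k\in T$, a subsequence converges to a unit vector $a\in T\cap V^\perp$. The subspace $MV$ is closed, so $Ma=-Mb$ for some $b\in V$. Then $a+b$ violates (R).

Define a linear projection $P$ onto $V$ block by block. It is the identity on $\mu$ and on the blocks with $F_j=N_j\ne\{0\}$, $j\in\mathcal Z$. It is the orthogonal projection onto $\operatorname{span}F_j$ on the other nontangential blocks. On a tangential block it is $\Gamma^j\mapsto\Gamma^j_1e^j$. Then $P(N)\subset F$.

Let $\lambda\in N\cap B$, $p:=P\lambda$ and $r:=\|\nabla_x\mathfrak L(x_*,\lambda)\|=\|M(\lambda-\lambda^\circ)\|$. Since $I-P$ vanishes on $V$ and $\lambda^\circ\in V$,

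$$
\|\lambda-p\|\le\|I-P\|\operatorname{dist}(\lambda-\lambda^\circ,V)\le\|I-P\|\kappa_1r.
$$

Hence $\|M(p-\lambda^\circ)\|$ is at most a constant times $r$. The pseudoinverse of $M|_V$ gives $z\in V$ with $Mz=M(p-\lambda^\circ)$ and $\|z\|\le\kappa_2r$, where $\kappa_2$ does not depend on $\lambda$.

If $z=0$, then $p\in\Lambda$. Otherwise fix $\eta>0$ with $V\cap\mathbb B_\eta(\lambda^\circ)\subset F$, and put $t:=\|z\|/(\eta+\|z\|)$. The point

$$
\lambda':=(1-t)(p-z)+t\lambda^\circ=(1-t)p+t\left(\lambda^\circ-\eta z/\|z\|\right)
$$

satisfies $M\lambda'=M\lambda^\circ$ by the first expression and $\lambda'\in F$ by the second. So $\lambda'\in\Lambda$, and $\|\lambda'-p\|\le\eta^{-1}\kappa_2r(\|p-\lambda^\circ\|+\eta)$. As $B$ is bounded, (10) follows.

For the converse, choose $\lambda^\circ\in\operatorname{ri}\Lambda\cap\operatorname{int}B$. Given $\Delta\in T\cap\ker M$, take $t_k\downarrow0$ and $\Delta_k\to\Delta$ with $\lambda^\circ+t_k\Delta_k\in N$. Since $\Lambda\subset V$, (10) gives $\operatorname{dist}(\Delta_k,V)\le\kappa\|M\Delta_k\|$ for large $k$. Thus $\Delta\in V$. ■

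**Lemma 3.3 (Sufficient conditions for (R)).** *Condition (R) holds if no block is tangential at $x_*$. It also holds under (A1), and then $\Lambda$ is a singleton.*

**Proof.** Suppose no block is tangential, and let $\Delta\in T\cap\ker M$. By (9), $\lambda^\circ+t\Delta\in N$ for small $t>0$. This point lies in $\Lambda\subset V$, so $\Delta\in V$.

Since $\operatorname{lin}\mathcal T_K(y_*)=N^\perp$, taking orthogonal complements in (A1) gives $\ker M\cap\operatorname{span}N=\{0\}$. This implies both remaining claims. ■

### 3.2. Exceptional apertures

We now let the aperture vary. Let $\mathcal E_j$ be the set of $\theta\in\Theta$ for which $(\mathrm P_\theta)$ has a stationary strict local minimizer at which block $j$ is tangential. Put

$$
\mathcal E:=\mathcal E_1\cup\dots\cup\mathcal E_J.
$$

This set depends only on $f,h,G^1,\dots,G^J$. The minimizers in its definition may move with $\theta$, and there may be infinitely many for each $\theta$.

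**Theorem 3.4 (Tangential blocks are exceptional).**

(a) *Every line parallel to the $j$th coordinate axis meets $\mathcal E_j$ in a countable set.*

(b) *The set $\mathcal E$ has Lebesgue measure zero and is meagre. It is countable if $J=1$.*

(c) *If $\theta\notin\mathcal E$, then (R) holds at every stationary strict local minimizer of $(\mathrm P_\theta)$.*

**Proof.** (a) Fix $\theta_i$ for $i\ne j$. Call $x$ a *witness* for the angle $\alpha$ if, when $\theta_j=\alpha$, it is a stationary strict local minimizer at which block $j$ is tangential. The set

$$
\Omega:=\{x:h(x)=0,\ G^j(x)=0,\ G^i(x)\in\mathcal L_{\theta_i}\text{ for }i\ne j\}
$$

does not depend on $\alpha$. It contains every witness, and it is contained in the feasible set for every $\alpha$. Therefore each witness, for any angle, is a strict local minimizer of $f$ on this one set $\Omega$.

Each such point is the unique minimizer of $f$ on the intersection of $\Omega$ with some ball of rational centre and radius. Hence there are only countably many witnesses in total.

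Suppose that a point $x$ were a witness for two angles $\alpha<\beta$. For $\theta_j=\beta$ there is a multiplier at $x$ with $\Gamma^j\ne0$. By (3), $\Gamma^j\in\operatorname{int}\mathcal L_\alpha^*$. Because $G^j(x)=0$, the same vector satisfies (1) for $\theta_j=\alpha$. Then block $j$ is not tangential for $\alpha$, a contradiction. So each witness accounts for only one angle, and (a) follows.

(b) To apply Fubini's theorem we must check that $\mathcal E_j$ is measurable. Consider the following sets of pairs $(x,\theta)\in\mathbb R^n\times\Theta$:

- $W$ consists of the pairs for which (1) has a solution $\lambda$ at $x$ with $\Gamma^j\ne0$;
- $W'$ consists of the pairs for which it has a solution with $\|\Gamma^j_2\|<\Gamma^j_1\cot\theta_j$;
- $U_k$ consists of the pairs for which some feasible point $x'$ of $(\mathrm P_\theta)$ satisfies $0<\|x'-x\|\le1/k$ and $f(x')\le f(x)$.

Each is a projection of the intersection of an open set and a closed set in a Euclidean space. Each is therefore $\sigma$-compact. The set $\mathcal E_j$ is the projection onto $\Theta$ of the Borel set

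$$
\{(x,\theta)\in W:G^j(x)=0\}\setminus\Big(W'\cup\bigcap_{k\ge1}U_k\Big).
$$

So $\mathcal E_j$ is an analytic set. Analytic sets are Lebesgue measurable and have the Baire property [18, Theorems 21.10 and 21.6]. By (a) and Fubini's theorem, $\mathcal E_j$ is null. By the Kuratowski–Ulam theorem [18, Theorem 8.41], a set with the Baire property whose sections in one coordinate direction are all meagre is itself meagre. This proves the claims about $\mathcal E$, the case $J=1$ being (a).

(c) This follows from Lemma 3.3. ■

**Remark 3.1.** Degeneracy can persist outside $\mathcal E$. Take $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, $G^1(x)=(x_1,0,0)$ and $G^2(x)=(0,x_2,0)$. For every $\theta$, the only local minimizer is $0$, the set $\Lambda$ is unbounded, and all multipliers have $\Gamma^1=G^1(0)=0$. Thus Robinson's condition and strict complementarity always fail, although $\mathcal E=\emptyset$.

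**Remark 3.2.** If the data are semialgebraic, the Tarski–Seidenberg theorem shows that $\mathcal E$ is semialgebraic in the variables $\tan\theta_j$. Being null, it then has dimension at most $J-1$. In particular, it is finite when $J=1$.

### 3.3. Two growth inequalities

Part (a) below is a form of the uniform quadratic growth in [6,8]. Part (b) adapts the computation behind [8, Theorem 3.1]. Neither part uses (R).

**Lemma 3.5 (Consequences of SOSC).** *Let $S\subset\Lambda$ be a nonempty compact set of multipliers satisfying SOSC. There are $c,C,\epsilon>0$ such that the following hold for all $\bar\lambda\in S$, $x\in\mathbb B_\epsilon(x_*)$ and $y\in K$, where $d:=x-x_*$ and $u:=y-\Phi(x)$.*

(a) *We have*

$$
f(x)-f(x_*)+\bar\lambda^Tu\ge c\|d\|^2-C\|u\|^2. \tag{11}
$$

(b) *If $\nu\in K^*$, $\nu^Ty=0$ and $\|\nu-\bar\lambda\|\le\epsilon$, then*

$$
\nabla_x\mathfrak L(x,\nu)^Td-(\nu-\bar\lambda)^Tu\ge c\|d\|^2-C\|u\|^2. \tag{12}
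$$

*In particular, $x_*$ is a strict local minimizer.*

**Proof.** Suppose that one of the two inequalities fails for $c=\epsilon=1/k$ and $C=k$, for infinitely many $k$. Index the offending data by $k$. Along a subsequence, $\bar\lambda_k\to\bar\lambda\in S$, and in case (b) also $\nu_k\to\bar\lambda$. Put $H:=\nabla^2_{xx}\mathfrak L(x_*,\bar\lambda)$.

The left side of (11) equals $\mathfrak L(x_k,\bar\lambda_k)-\mathfrak L(x_*,\bar\lambda_k)+\bar\lambda_k^Ty_k$. Since $\nabla_x\mathfrak L(x_*,\bar\lambda_k)=0$, this is

$$
\tfrac12d_k^THd_k+\bar\lambda_k^Ty_k+o(\|d_k\|^2). \tag{13}
$$

The left side of (12) equals

$$
\nabla_x\mathfrak L(x_k,\bar\lambda_k)^Td_k-(\nu_k-\bar\lambda_k)^T(\mathcal J\Phi(x_k)d_k+u_k).
$$

Here $\mathcal J\Phi(x_k)d_k+u_k=y_k-y_*+O(\|d_k\|^2)$ and $\nu_k^Ty_k=\bar\lambda_k^Ty_*=0$. So this expression is

$$
d_k^THd_k+\bar\lambda_k^Ty_k+\nu_k^Ty_*+o(\|d_k\|^2). \tag{14}
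$$

Every block contributes a nonnegative amount to $\bar\lambda_k^Ty_k$ and to $\nu_k^Ty_*$. By assumption, (13) or (14) is less than $\|d_k\|^2/k-k\|u_k\|^2$. It follows that

$$
d_k\ne0,\qquad u_k=o(\|d_k\|),\qquad 0\le\bar\lambda_k^Ty_k=O(\|d_k\|^2).
$$

Pass to a subsequence with $d_k/\|d_k\|\to\xi$. Then

$$
\frac{y_k-y_*}{\|d_k\|}\to w:=\mathcal J\Phi(x_*)\xi\in\mathcal T_K(y_*),\qquad \nabla f(x_*)^T\xi=\bar\lambda^Tw=\lim_k\frac{\bar\lambda_k^Ty_k}{\|d_k\|}=0.
$$

Thus $\xi$ is a unit vector in $\mathcal C(x_*)$.

Fix $j\in\mathcal B$ and put $p:=G^j(x_*)$. Block $j$ contributes $\sigma_j(\bar\lambda_k)\,p^T\mathcal H_jy_k^j$ to $\bar\lambda_k^Ty_k$. In case (b), since $y_k^j\to p\ne0$, Lemma 2.1(a) gives $\nu_k^j=\sigma'_k\mathcal H_jy_k^j$ with $0\le\sigma'_k\to\sigma_j(\bar\lambda)$. Block $j$ then contributes $\sigma'_k\,p^T\mathcal H_jy_k^j$ to $\nu_k^Ty_*$. By (4), each of these contributions, divided by $\|d_k\|^2$, has lower limit at least $-\frac12\sigma_j(\bar\lambda)(w^j)^T\mathcal H_jw^j$.

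Discard the remaining nonnegative contributions, divide by $\|d_k\|^2$ and let $k\to\infty$. We obtain $\frac12Q_{\bar\lambda}(\xi)\le0$ from (13), or $Q_{\bar\lambda}(\xi)\le0$ from (14). Either contradicts SOSC.

For the last assertion, apply (11) to feasible $x$ with $y=\Phi(x)$. ■

## 4. Local convergence analysis

Throughout this section $(x_*,\lambda_*)$ is a KKT point. We use the notation (5), together with

$$
d:=x-x_*,\qquad D:=\operatorname{dist}(\lambda,\Lambda),\qquad D^+:=\operatorname{dist}(\lambda^+,\Lambda).
$$

As in [3], the subproblem is to minimize $\mathfrak L_\tau(\cdot,\lambda)$ over $\mathbb B_\epsilon(x_*)$. Our estimates cover all of its solutions, and also some inexact ones. Given $\epsilon$, call $x$ *acceptable* for $(\lambda,\tau)$ if

$$
x\in\mathbb B_\epsilon(x_*),\qquad\mathfrak L_\tau(x,\lambda)\le f(x_*),\qquad\|\nabla_x\mathfrak L_\tau(x,\lambda)\|\le\|u\|. \tag{15}
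$$

**Lemma 4.1 (A priori bounds).** *Assume SOSC and let $0<r<\bar\delta$. Take $c,C,\epsilon$ from Lemma 3.5 with $S=\Lambda\cap\mathbb B_r(\lambda_*)$. Let $\tau>\max\{4C,4r^2/(c\epsilon^2)\}$ and $\lambda\in\mathbb B_r(\lambda_*)$. Then the subproblem has a solution, every solution is acceptable, and every acceptable $x$ satisfies*

$$
\|u\|\le\frac{4D}\tau,\qquad c\|d\|^2\le D\|u\|,\qquad\|\lambda^+-\lambda_*\|^2\le\|\lambda-\lambda_*\|^2+\frac{32CD^2}\tau. \tag{16}
$$

**Proof.** Let $x$ satisfy the first two conditions in (15). By (6) and (11),

$$
c\|d\|^2+\left(\frac\tau2-C\right)\|u\|^2+(\lambda-\bar\lambda)^Tu\le0\qquad\text{for all }\bar\lambda\in S. \tag{17}
$$

The map $\Pi_\Lambda$ is nonexpansive and fixes $\lambda_*$, so $\Pi_\Lambda(\lambda)\in S$. This choice of $\bar\lambda$ gives $c\|d\|^2+\frac\tau4\|u\|^2\le D\|u\|$, which implies the first two bounds. The choice $\bar\lambda=\lambda_*$ gives

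$$
\|\lambda^+-\lambda_*\|^2-\|\lambda-\lambda_*\|^2=2\tau(\lambda-\lambda_*)^Tu+\tau^2\|u\|^2\le2C\tau\|u\|^2,
$$

which implies the third.

The subproblem has a solution by compactness. By Lemma 2.2, any solution satisfies $\mathfrak L_\tau(x,\lambda)\le\mathfrak L_\tau(x_*,\lambda)\le f(x_*)$. Hence $\|d\|^2\le4r^2/(c\tau)<\epsilon^2$. The solution is therefore interior, its gradient vanishes, and it is acceptable. ■

**Lemma 4.2 (Contraction).** *Assume SOSC and (R). Let $0<\delta_1<r<\bar\delta$, and take $\epsilon$ from Lemma 4.1. There are $\rho,\tau_0>0$ such that, for all $\tau\ge\tau_0$ and $\lambda\in\mathbb B_{\delta_1}(\lambda_*)$, the conclusions of Lemma 4.1 hold and every acceptable $x$ satisfies*

$$
\|x-x_*\|+\operatorname{dist}(\lambda^+,\Lambda)\le\frac\rho\tau\operatorname{dist}(\lambda,\Lambda). \tag{18}
$$

**Proof.** All constants and thresholds below are independent of $x$, $\lambda$ and $\tau$. By (16), $\|d\|+\|u\|=O(\tau^{-1/2})$, and $\lambda^+\in\mathbb B_r(\lambda_*)$ for large $\tau$. Also $\|y-y_*\|\le C_1(\|d\|+\|u\|)$.

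For large $\tau$, therefore, $y^j$ is an interior point for $j\in\mathcal I$, and $\|y^j\|\ge\|G^j(x_*)\|/2$ for $j\in\mathcal B$. By Lemmas 2.1 and 2.2, the $j$th block of $\lambda^+$ is $0$ for $j\in\mathcal I$. For $j\in\mathcal B$ it is $\sigma'_j\mathcal H_jy^j$, with $\sigma'_j\ge0$ uniformly bounded.

Replace each block with $j\in\mathcal B$ by $\sigma'_j\mathcal H_jG^j(x_*)$. The resulting vector $\hat\lambda$ lies in a fixed bounded subset of $N$, and

$$
\|\hat\lambda-\lambda^+\|\le C_2(\|d\|+\|u\|).
$$

By (6) and (15), $\|\nabla_x\mathfrak L(x,\lambda^+)\|\le\|u\|$. Since $\nabla_x\mathfrak L$ is Lipschitz on bounded sets, $\|\nabla_x\mathfrak L(x_*,\hat\lambda)\|\le C_3(\|d\|+\|u\|)$. Applying (10) to $\hat\lambda$ yields

$$
D^+\le C_4(\|d\|+\|u\|). \tag{19}
$$

In particular $D^+\le\epsilon$ for large $\tau$. We may then use (12) with $\nu=\lambda^+$ and $\bar\lambda=\Pi_\Lambda(\lambda^+)\in S$:

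$$
c\|d\|^2\le\|u\|\|d\|+D^+\|u\|+C\|u\|^2\le(1+C_4)\|u\|\|d\|+(C+C_4)\|u\|^2.
$$

This quadratic inequality gives $\|d\|\le C_5\|u\|$. By (19), $\|d\|+D^+\le C_6\|u\|$. The first bound in (16) now gives (18) with $\rho=4C_6$. ■

The next lemma is used only to show that exceptional apertures do occur.

**Lemma 4.3 (Necessity of (R)).** *Suppose there is $\rho>0$ such that, for arbitrarily large $\tau$, every $\lambda$ in some neighbourhood of $\lambda_*$ admits a point $x$ satisfying (18) and $\mathfrak L_\tau(x,\lambda)\le f(x_*)$. The neighbourhood may depend on $\tau$. Then (R) holds.*

**Proof.** Let $C_0$ bound $\frac12\|\nabla^2_{xx}\mathfrak L\|$ on $\mathbb B_1(x_*)\times\mathbb B_1(\lambda_*)$. Fix one of the given values $\tau\ge\max\{2\rho,16C_0\rho^2\}$. Let $\lambda\in N\cap\mathbb B_1(\lambda_*)$ lie in the corresponding neighbourhood, and put $g:=\|\nabla_x\mathfrak L(x_*,\lambda)\|$.

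By (18), $\|d\|\le\rho D/\tau\le1$ and $\tau\|u\|\ge D-D^+\ge D/2$. Since $\mathfrak L(x_*,\lambda)=f(x_*)$ and $\lambda^Ty\ge0$, identity (6) gives

$$
0\ge\mathfrak L(x,\lambda)-\mathfrak L(x_*,\lambda)+\lambda^Ty+\frac\tau2\|u\|^2\ge-\frac{\rho gD}\tau-\frac{C_0\rho^2D^2}{\tau^2}+\frac{D^2}{8\tau}.
$$

Hence $D\le16\rho g$, and the converse part of Lemma 3.2 applies. ■

We can now state the main result.

**Theorem 4.4 (Linear rate for almost every aperture).** *Let $f,h,G^1,\dots,G^J$ be of class $C^2$. Let $\mathcal E\subset\Theta$ be the null and meagre set of Theorem 3.4, which is countable if $J=1$. Let $\theta\notin\mathcal E$, and let $(x_*,\lambda_*)$ be any KKT point of $(\mathrm P_\theta)$ satisfying SOSC. For every $\delta\in(0,\bar\delta)$ there are $\epsilon,\rho,\tau_1>0$, depending on $\theta$, the KKT point and $\delta$, with the following properties.*

(a) *For all $\tau\ge\tau_1$ and $\lambda\in\mathbb B_\delta(\lambda_*)$, the function $\mathfrak L_\tau(\cdot,\lambda)$ attains its minimum over $\mathbb B_\epsilon(x_*)$. Every minimizer is acceptable, and every acceptable $x$ satisfies*

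$$
\|x-x_*\|+\operatorname{dist}(\lambda^+,\Lambda)\le\frac\rho\tau\operatorname{dist}(\lambda,\Lambda).
$$

(b) *Let $\lambda_0\in\mathbb B_\delta(\lambda_*)$ and $\tau_k\ge\tau_1$. Choose $x_{k+1}$ acceptable for $(\lambda_k,\tau_k)$, for instance any solution of the subproblem, and set*

$$
\lambda_{k+1}:=\Pi_{K^*}(\lambda_k-\tau_k\Phi(x_{k+1})).
$$

*The iteration is well defined and converges to $(x_*,\lambda_\infty)$ for some $\lambda_\infty\in\Lambda$. Moreover, $8\rho/\tau_k\le1/2$ and*

$$
\|x_{k+1}-x_*\|\le\frac\rho{\tau_k}\|\lambda_k-\lambda_\infty\|,\qquad\|\lambda_{k+1}-\lambda_\infty\|\le\frac{8\rho}{\tau_k}\|\lambda_k-\lambda_\infty\|.
$$

*The same conclusions hold for every $\theta\in\Theta$ at any KKT point satisfying SOSC and (R). In particular, they hold under (A1) and (A2), and then $\delta>0$ is arbitrary.*

**Proof.** By Lemma 3.5, $x_*$ is a strict local minimizer. If $\theta\notin\mathcal E$, Theorem 3.4(c) gives (R). Under (A1) and (A2), SOSC holds, and Lemma 3.3 gives (R) and $\bar\delta=\infty$. It therefore suffices to argue under SOSC and (R).

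Choose $\delta<\delta_1<r<\bar\delta$, and take $C,\epsilon,\rho$ and the penalty threshold from Lemmas 4.1 and 4.2. Let $\bar\tau$ exceed both this threshold and $16\rho$, and be so large that $\delta^2(1+43C/\bar\tau)\le\delta_1^2$. We take $\bar\tau$ as the threshold in the statement. Part (a) is then Lemma 4.2.

For (b), put $D_k:=\operatorname{dist}(\lambda_k,\Lambda)$. Suppose that $\lambda_0,\dots,\lambda_k\in\mathbb B_{\delta_1}(\lambda_*)$. Then acceptable points exist at each of these steps, and (18) gives $D_{i+1}\le D_i/2$ for $i\le k$. By (16),

$$
\|\lambda_{k+1}-\lambda_*\|^2\le\delta^2+\frac{32C}{\bar\tau}\sum_{i=0}^k4^{-i}\delta^2\le\delta_1^2.
$$

By induction, the iteration is well defined and (18) holds at every step.

Again by (16), $\|\lambda_{k+1}-\lambda_k\|\le4D_k$. Hence $\lambda_k$ converges to some $\lambda_\infty\in\Lambda$, and

$$
D_k\le\|\lambda_k-\lambda_\infty\|\le4\sum_{i\ge k}D_i\le8D_k.
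$$

Combining these inequalities with (18) proves both estimates. ■

Two examples show that the exceptional set cannot be removed.

**Example 4.5 (Every countable set occurs).** Let $A=\{\alpha_i:i\in\mathbb Z\}\subset(0,\pi/2)$, with repetitions allowed. Choose $\varphi\in C^\infty(\mathbb R)$ with $\varphi(i)=\tan\alpha_i$ and $\varphi(i+\frac12)=0$ for all $i\in\mathbb Z$. Take $n=J=1$, no equality constraints, and

$$
f(x)=-\cos2\pi x,\qquad G^1(x)=\sin(2\pi x)\,(1,\varphi(x),0).
$$

The map $G^1$ vanishes only at the points $i$ and $i+\frac12$. At $i+\frac12$ the only multiplier is $0$, so the block is not tangential there.

At $x_*=i$, SOSC holds with $\lambda_*=0$ because $f''(i)=4\pi^2$. The multiplier set is

$$
\Lambda=\{(\gamma_1,\gamma_2,\gamma_3)\in\mathcal L^*_\theta:\gamma_1+\gamma_2\tan\alpha_i=0\}.
$$

It meets $\operatorname{int}\mathcal L_\theta^*$ if $\theta<\alpha_i$, and it equals $\{0\}$ if $\theta>\alpha_i$. If $\theta=\alpha_i$, it is the boundary ray through $(\tan\alpha_i,-1,0)$. Thus $\mathcal E=A$. The choice $\varphi\equiv0$ gives $\mathcal E=\emptyset$.

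For $\theta=\alpha_i$, the vector $(0,0,1)$ lies in $T\cap\ker M$ but not in $V$. By Lemma 4.3, conclusion (a) of Theorem 4.4 fails at $(i,0)$, even if the neighbourhoods may depend on $\tau$.

**Example 4.6 (A common angle is not enough).** Let $x=(a,b)\in\mathbb R^2\times\mathbb R^2$, $e=(0,1)$ and

$$
f(x)=\tfrac12\|a-e\|^2+\tfrac12\|b\|^2,\qquad G^1(x)=a-b\in\mathbb R^2,\qquad G^2(x)=(b,0)\in\mathbb R^3.
$$

Let $\theta_1=\theta_2=\alpha$. Put $a_*=\sin\alpha\,(\cos\alpha,\sin\alpha)$, $b_*=0$ and $g=a_*-e=\cos\alpha\,(\sin\alpha,-\cos\alpha)$. Then $g\in\operatorname{bd}\mathcal L_\alpha^*$ and $g^Ta_*=0$.

Stationarity forces $\Gamma^1=g$ and $\Gamma^2=(g,s)$ for some $s\in\mathbb R$, and $\Gamma^2\in\mathcal L_\alpha^*$ forces $s=0$. So there is exactly one multiplier. For a critical direction $d$, the vector $\mathcal JG^1(x_*)d$ is orthogonal to $g$, hence parallel to $a_*$. The sum in (7) therefore vanishes, $Q_{\lambda_*}(d)=\|d\|^2$, and SOSC holds.

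The direction with blocks $\Delta^1=0$ and $\Delta^2=(0,0,1)$ violates (R). By Lemma 4.3, conclusion (a) of Theorem 4.4 fails for every $\alpha\in(0,\pi/2)$.

For a prescribed aperture, such as that of the second-order cone, the nesting (3) still provides a remedy. The idea of identifying constraints and then modifying a degenerate problem is familiar from nonlinear programming [19,20].

**Corollary 4.7 (Arbitrary apertures).** *Let $\theta\in\Theta$ be arbitrary, and let $(x_*,\lambda_*)$ be a KKT point of $(\mathrm P_\theta)$ satisfying SOSC.*

(a) *There are $\epsilon,\delta>0$ such that, for all sufficiently large $\tau$, all $\lambda\in\mathbb B_\delta(\lambda_*)$ and all acceptable $x$,*

$$
\mathcal Z=\{j:\|G^j(x)\|^2\le\|\lambda^+-\lambda\|/\tau\}.
$$

(b) *For $t\in(0,1]$, obtain $\theta(t)$ from $\theta$ by multiplying the angles $\theta_j$, $j\in\mathcal Z$, by $t$. Then $(x_*,\lambda_*)$ is a KKT point of $(\mathrm P_{\theta(t)})$ satisfying SOSC. The conclusions of Theorem 4.4 hold there for all but at most $|\mathcal Z|$ values of $t$, and in particular for all $t<1$ close enough to $1$.*

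**Proof.** (a) Apply Lemma 4.1 with some $r<\bar\delta$. Let $\ell>0$ be a Lipschitz constant of $\Phi$ on $\mathbb B_\epsilon(x_*)$, and put $\delta:=\min\{r,c/\ell^2\}$. For $j\in\mathcal Z$, (16) gives

$$
\|G^j(x)\|^2\le\ell^2\|d\|^2\le\ell^2\delta\|u\|/c\le\|u\|.
$$

For $j\notin\mathcal Z$ we have $G^j(x_*)\ne0$, while $d$ and $u$ tend to zero uniformly as $\tau\to\infty$. Hence $\|G^j(x)\|^2>\|u\|$ for large $\tau$.

(b) Narrowing the cones indexed by $\mathcal Z$ keeps $x_*$ feasible and enlarges their duals, so (1) persists. The form (7) is unchanged and the critical cone can only shrink, so SOSC persists.

Suppose that block $j$ is tangential for $\theta(t)$, and take a multiplier with $\Gamma^j\ne0$. For every $t'<t$ it is also a multiplier for $\theta(t')$, and by (3) its $j$th block is then interior. Thus each $j\in\mathcal Z$ is tangential for at most one $t$. For all remaining $t$, Lemma 3.3 gives (R), and Theorem 4.4 applies. ■

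## 5. Concluding remarks

For any $C^2$ data and almost every aperture vector, second-order sufficiency alone gives ALM a local linear rate with ratio $O(1/\tau)$, as it does for ordinary nonlinear programs [6]. For every aperture, Theorem 4.4 also recovers the rate estimates of [3, Theorem 4.4] under the assumptions made there. It extends them to any bounded set of initial multipliers, once the penalty is large enough.

The results have three limitations. We do not assert uniqueness or semismoothness of the subproblem solution, which [3] obtains under (A1) and (A2); our estimates hold for all solutions instead. The constants are not claimed to be uniform in $\theta$. In Corollary 4.7 the primal limit is exactly $x_*$, but the limiting multiplier need not lie in the original dual cone. Two natural questions are how fast $\rho$ can grow as $\theta$ approaches $\mathcal E$, and which other nested families of cones admit an analogue of Theorem 3.4.
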